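# Sharp Limits on Simplifying Noise-Free Statics Landscapes by Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-resolution methods filter seismic traces in order to remove local extrema from an alignment objective. Deng and Scales proposed choosing the filter that minimizes an entropy of the basins of attraction. How small can this entropy be made? How many extrema survive the best filter? We study these questions for noise-free traces that are shifted copies of one wavelet with frequencies in $[\omega_0,\omega_1]$, $\omega_0>0$, all passed through the same linear shift-invariant filter. Put $\rho=\omega_0/\omega_1$. The least possible number of extrema of the correlation in a lag window $(0,T]$ is within one of $\frac{1+\rho}{2}\,\omega_0T/\pi$. When many traces are aligned to a fixed pilot trace, the least possible entropy per trace is $\rho\ln T+O(1)$, compared with $\ln T+O(1)$ for the lowest pure tone. Explicit filters attain both estimates. For the coupled source and receiver problem with a connected recording geometry, every filter leaves exponentially many local maxima once the lag window reaches the longest period in the data. The lower bounds come from a sharp inequality for the phase of a band-limited positive-definite function.

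## I. How Simple Can Filtering Make a Landscape?

In the *residual statics* problem one seeks the time shifts that best align a set of seismic traces. The usual objective is a sum of cross-correlations, called the *stacking power* [1]. Correlations of oscillating signals have side lobes, so hill climbing from a random model usually ends at a spurious maximum.

### A. Multi-Resolution Strategies

A standard remedy is to optimize first with filtered data [2]. Deng and Scales [3] measured the benefit with an entropy $C_e$ built from the widths and depths of the basins. They used shifted copies of one trace, tried six levels of a shift-invariant wavelet decomposition, and selected the level with the lowest estimated entropy.

We ask how far this can go when *all* linear shift-invariant filters are allowed. We keep their noise-free setting and assume that the data contain no frequencies below some $\omega_0>0$.

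The natural guess is to keep only the bottom of the band, so that the correlation approaches the pure tone $\cos\omega_0t$. A filter that uses the high frequencies can do better. On a long window it can reduce the number of extrema by the factor $(1+\rho)/2$, and the entropy of pilot-trace alignment by the factor $\rho$. We prove that neither factor can be improved.

### B. Oscillation of Signals Without Low Frequencies

The Sturm–Hurwitz theorem says that a periodic function changes sign at least as often as its lowest harmonic. Logan [4] for bounded band-limited functions, and Eremenko and Novikov [5] much more generally, proved the analogue on the line: the sign changes have lower density at least $\omega_0/\pi$. This describes a fixed function as the window grows. It gives no uniform bound when the filter is chosen after the window, and our examples show that the constant $\omega_0/\pi$ then fails.

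Positive-definiteness gives some control on finite windows. Logan's extremal problem for eventually negative functions [6] was extended to higher dimensions by Yudin and Gorbachev; see Gorbachev, Ivanov and Tikhonov [7]. By duality, the three-dimensional case places the first minimum of a correlation at a lag of at most $2\pi/\omega_0$. The same works bound the number of zeros in a window from *above*. We know of no earlier sharp bound for the later extrema from the side needed here, nor of one involving both ends of the band or the basin entropy.

Our method is closest to that of Eremenko and Fryntov [8]. They derived an averaged form of Obrechkoff's bound on the zeros of a polynomial with nonnegative coefficients from the inequality $|p(z)|\le p(|z|)$. We use the same property, but couple the upper and lower half-planes in order to bound the total variation of the phase. When all zeros lie on the unit circle, Theorem 1 reduces to their inequality. Our test functions satisfy a nonlocal boundary condition of Samarskii–Ionkin type [9].

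Two further ingredients are borrowed. Counting sign changes through the phase is classical and is used in [5]. Removing sign changes by doubling a run of zeros of $\sin\pi t$ is Logan's device; see [5, Example 1]. We carry it out with the $q$-binomial polynomials studied by Suffridge [10], which keeps the spectrum positive.

## II. Filtered Landscapes and Their Entropy

Fix $0<\omega_0<\omega_1<\infty$ and write

$$
\rho=\frac{\omega_0}{\omega_1},\qquad \omega_c=\frac{\omega_0+\omega_1}{2},\qquad b=\frac{\omega_1-\omega_0}{2},\qquad h=\frac{\pi}{\omega_c},\qquad \Lambda=\frac h\rho=\frac{2\pi}{(1+\rho)\,\omega_0}.
$$

**Definition 1 (Admissible Correlation).** A function $\Phi$ is *admissible* if

$$
\Phi(t)=\int_{[\omega_0,\omega_1]}\cos\omega t\;d\mu(\omega)
$$

for a nonzero finite positive measure $\mu$. Its *turning points* $0=t_0<t_1<t_2<\cdots$ are the nonnegative points where $\Phi'$ changes sign. Even indices give maxima and odd indices give minima.

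If a wavelet $w$ in the band is passed through a filter $g$, its autocorrelation is admissible, with $d\mu\propto|\hat g\hat w|^2d\omega$. Conversely, if $\hat w$ is continuous and nonzero inside the band, every smooth nonnegative density supported inside the band comes from some bounded $\hat g$.

**Definition 2 (Phase).** Let

$$
H(z)=\int\omega\, e^{i\omega z}\,d\mu(\omega).
$$

The *phase* $\phi$ is the right-continuous argument of $H$ on $[0,\infty)$ that starts at $\phi(0)=0$, is continuous between real zeros of $H$, and drops by $k\pi$ at a zero of order $k$. Thus

$$
-\Phi'(t)=\operatorname{Im}H(t)=|H(t)|\sin\phi(t).
$$

**Definition 3 (Basin Entropy [3]).** Suppose an objective has finitely many local maxima. Let $p_i$ be the fraction of the model space in the $i$th basin. Let $d_i$ be the amount by which the $i$th maximum falls short of the global one, and let $\sigma$ be the unweighted mean of the $d_i$. Take the probability distribution $q_i\propto p_ie^{-d_i/\sigma}$, with $q=p$ if $\sigma=0$. Then

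$$
C_e=-\sum_iq_i\ln q_i .
$$

## III. Turning-Point Analysis

The instantaneous frequency $\phi'$ can lie far outside the band. Our first theorem shows that its distance from the center of the band is nevertheless at most $b$ in a triangular average. All proofs are in the appendix.

**Theorem 1.** *For every admissible $\Phi$ and every $L>0$,*

$$
\int_0^L \operatorname{Var}_{[0,x]}\big(\phi(t)-\omega_ct\big)\,dx\;\le\;\frac{bL^2}{2}, \tag{1}
$$

*where $\operatorname{Var}$ denotes total variation in $t$. If $H$ has no zeros on $[0,L]$, this reads*

$$
\int_0^L(L-t)\,|\phi'(t)-\omega_c|\,dt\le\frac{bL^2}{2}. \tag{2}
$$

A pure tone at either end of the band gives equality.

Between consecutive turning points the phase can rise by at most $\pi$, so on a long monotone stretch it falls behind $\omega_ct$. Theorem 1 limits the total amount of this delay, with the following result.

**Theorem 2.**

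1. *For every admissible $\Phi$ and every $T>0$, the intervals $[t_j,t_j+h]$, $j\ge0$, cover a subset of $[0,T]$ of length at least $\rho T$. In particular,*
$$
t_m\le m\Lambda\qquad\text{for all } m\ge1 .
$$

2. *For every $m\ge1$ there is an admissible $\Phi$ with exactly $m-1$ critical points in $(0,(m-\tfrac12)\Lambda]$. They are nondegenerate and all lie in $(0,(m-\tfrac12)h)$. The measure $\mu$ can be taken to have a smooth density supported inside the band.*

3. *The least number $\nu(T)$ of turning points in $(0,T]$, over all admissible $\Phi$, satisfies*
$$
\left\lfloor \frac T\Lambda\right\rfloor\le\nu(T)\le\left\lceil \frac T\Lambda-\frac12\right\rceil .
$$

The two bounds in part 3 differ by at most one. They coincide whenever the fractional part of $T/\Lambda$ is at most $1/2$.

**Example 1.** For the band 10–60 Hz we have $\rho=1/6$ and $\Lambda\approx85.7$ ms. The first three positive turning points of a 10 Hz tone are at 50, 100 and 150 ms. The construction in part 2 with $m=3$ uses narrow spectral peaks at $10,14,\dots,58$ Hz and moves these points to about 15, 29 and 221 ms. By part 1, no filter can move the third beyond 258 ms.

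**Remark 1.** By [4, 5], the turning points of any fixed admissible $\Phi$ have lower density at least $\omega_0/\pi$, which exceeds $1/\Lambda$. The optimal filter must therefore depend on the window.

## IV. Application to Residual Statics

Throughout this section, shifts are measured from their true values.

### A. Alignment to a Pilot Trace

Suppose that $N$ traces are each correlated with one fixed reference trace. The objective is

$$
F(\mathbf x)=\sum_{k=1}^N\Phi(x_k),\qquad \mathbf x\in[-T,T]^N. \tag{3}
$$

For $N=1$ this is the stacking power of two traces.

Gradient ascent moves the coordinates independently. We use ideal hill climbing, in which each coordinate moves uphill until it reaches a local maximum of $\Phi$ on $[-T,T]$, possibly an endpoint. It does not stall at inflection points. Basins are then products of intervals.

**Theorem 3.** *Let $T\ge4\Lambda$, and let $C_e$ be the entropy of (3).*

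1. *For each admissible $\Phi$, the entropy per trace $c(\Phi,T)=\lim_{N\to\infty}C_e/N$ exists, and*
$$
\rho\ln\frac Th\;\le\;\inf_\Phi c(\Phi,T)\;\le\;\rho\ln\frac Th+2 .
$$
*The upper bound is achieved by a correlation from part 2 of Theorem 2.*

2. *For every $N\ge1$ and every admissible $\Phi$,*
$$
C_e\ge N\Big(\rho-\frac hT\Big)\,e^{-8/(\rho N)}\,\ln\frac Th .
$$

The basins of a pure tone have equal width except at the ends of the window, so its entropy per trace is $\ln T+O(1)$. By Theorem 3, each additional octave of bandwidth halves the best attainable coefficient of $\ln T$. No finite bandwidth keeps the entropy bounded as the window grows.

**Remark 2.** A lower entropy need not make the true solution easier to find. On a long window, our filters crowd the side lobes into a fraction of about $\rho$ of the window and send all other starts to two spurious maxima. In Example 1 the basin of the true shift has half-width 15 ms, against 50 ms for the pure tone.

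### B. Source and Receiver Statics

For identical traces, the coupled objective of [3] is

$$
F(\mathbf s,\mathbf r)=\sum_e\Phi(\tau_e),\qquad \tau_e=s_i+r_j-s_{i'}-r_{j'} . \tag{4}
$$

Here $e$ runs over pairs of traces $(i,j)$, $(i',j')$ with a common midpoint and distinct sources $i\ne i'$. We take the model space to be $\{|\tau_e|\le T\text{ for all }e\}$ and identify models that have the same lags $\tau_e$. The *source graph* joins two sources if they occur together in some pair $e$.

**Theorem 4.** *Suppose the source graph is connected and has $N_s\ge2$ vertices. Let $I$ be any set of mutually nonadjacent sources.*

1. *Let $T>\Lambda$ and $J=\lceil (T-\Lambda)/(2\Lambda)\rceil$. For every admissible $\Phi$, the objective (4) has at least*
$$
\max\left\{\,1+J\,(2^{N_s}-2),\;\;(2J+1)^{|I|}\,\right\}
$$
*strict local maxima.*

2. *If $T<2\pi/\omega_0$ and $\omega_1/\omega_0$ is large enough, depending only on $\omega_0T$, then some admissible $\Phi$ gives (4) exactly one local maximum.*

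Since $\Lambda<2\pi/\omega_0$, the longest period in the data is the exact threshold when arbitrarily high frequencies are available. Below it, a filter can remove every spurious maximum. At or above it, at least $2^{N_s}-1$ local maxima survive any filter.

**Example 2.** Suppose that sources whose indices differ by $k$ or more never share a midpoint, as happens with a rolling spread of fixed length. Taking every $k$th source for $I$ gives at least $(T/\Lambda)^{N_s/k}$ local maxima for every filter.

## V. Conclusions

For noise-free band-limited traces, we have determined the least number of extrema of a filtered correlation to within one. For pilot-trace alignment with $T\ge4\Lambda$, we have determined the least entropy per trace to within an additive constant of two. Both depend on the ratio of the band edges, and on long windows both improve on the lowest pure tone.

For the coupled objective (4) we bound only the number of maxima, and its least entropy remains open. Our bounds apply to each level of a multi-resolution scheme separately, so they do not decide whether a sequence of levels finds the true model. We also do not bound the slope of the optimal correlations on their long monotone stretches, and we make no claim about their performance under noise or a finite stopping tolerance.

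## Appendix: Proofs

### A. Proof of Theorem 1

**Step 1: a test function.** Let $f$ be piecewise continuous on $[0,L]$, with $0\le f(x)\le L-x$. We construct a function $V$, harmonic near $[0,L]\times(0,\infty)$, with the following properties on that set:

- (a) $0\le V(x,y)\le L-x$.
- (b) $V_x(0,y)=V_x(L,y)$.
- (c) $\int_0^LV_y(x,y)\,dx=0$, and $\nabla V$ is bounded on $y\ge\epsilon$ for each $\epsilon>0$.
- (d) $V(x,y)\to f(x)$ as $y\to0$, for all but finitely many $x$.

Extend $f(x)+f(L-x)$ from $(0,L)$ to an $L$-periodic function, and let $E$ be its Poisson integral in the upper half-plane. Then $E$ is even and $L$-periodic in $x$, and $0\le E\le L$.

Let $V$ be the bounded harmonic function on the half-strip $0<x<L$, $y>0$ with boundary values

$$
V(x,0)=f(x),\qquad V(0,y)=E(0,y),\qquad V(L,y)=0 .
$$

This gives (d). The maximum principle for bounded harmonic functions allows finitely many exceptional boundary points, including infinity, and it gives (a). It also gives

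$$
V(x,y)+V(L-x,y)=E(x,y), \tag{5}
$$

because the two sides have the same boundary values.

Reflect $V$ across $x=L$, and reflect $V-E$ across $x=0$. This extends $V$ to a bounded harmonic function on $(-L,2L)\times(0,\infty)$, so interior estimates give the gradient bound in (c).

Differentiating (5) in $x$ at $x=0$ gives (b), since $E_x(0,y)=0$. Integrating (5) gives $2\int_0^LV\,dx=\int_0^LE\,dx$. The right side does not depend on $y$, which completes (c).

**Step 2: Green's identity.** Assume for now that $\mu$ has finite support, with atoms at both $\omega_0$ and $\omega_1$. Assume also that $H$ has no zeros on $[0,L]$ or on the line $\operatorname{Re}z=L$. For $y\ge0$ set

$$
u^+(x,y)=\ln|H(x+iy)|+\omega_0y,\qquad u^-(x,y)=\ln|H(x-iy)|-\omega_1y .
$$

Both functions are subharmonic and even in $x$. Since $\mu$ is positive, $H(iy)>0$ and $|H(x+iy)|\le H(iy)$ for all real $x,y$. Hence

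$$
u^\pm(L,y)\le u^\pm(0,y). \tag{6}
$$

As $y\to\infty$, an extreme atom of $\mu$ dominates. So $u^\pm$ tends to a constant and $\nabla u^\pm\to0$, uniformly in $x$. On $y=0$, the Cauchy–Riemann equations give

$$
u^+=u^-,\qquad u^+_y=\omega_0-\phi',\qquad u^-_y=\phi'-\omega_1. \tag{7}
$$

Fix $\epsilon>0$ and put

$$
V^-(x,y)=V(x,y+\epsilon),\qquad V^+=L-x-V^- .
$$

Both are nonnegative and harmonic, vanish on $x=L$, and satisfy (b) and (c). In particular $V^\pm_x(L,y)\le0$.

Let $(u,W)$ be either $(u^+,V^+)$ or $(u^-,V^-)$. The Laplacian of $u$ is a sum of positive point masses corresponding to zeros of $H$. For large $Y$, none of them lies on the boundary of $[0,L]\times[0,Y]$. Green's identity on this rectangle gives

$$
0\le\iint W\Delta u=\oint\big(W\,\partial_nu-u\,\partial_nW\big).
$$

On the vertical sides we use $u_x(0,y)=0$, $W(L,y)=0$ and (b). Together these sides contribute

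$$
\int_0^YW_x(L,y)\,\big[u(0,y)-u(L,y)\big]\,dy,
$$

which is at most zero by (6). The top contributes $\int_0^L(Wu_y-uW_y)\,dx$, which tends to zero as $Y\to\infty$ by (c). The contribution of the bottom is therefore nonnegative:

$$
\int_0^L\big(-Wu_y+uW_y\big)(x,0)\,dx\ge0 .
$$

Add this inequality for the two choices of $(u,W)$. The terms $uW_y$ cancel, because $u^+=u^-$ on $y=0$ and $V^+_y=-V^-_y$. Using (7) and letting $\epsilon\to0$, we obtain by bounded convergence

$$
\int_0^L\big[(L-x-f)(\phi'-\omega_0)+f\,(\omega_1-\phi')\big]\,dx\ge0 . \tag{8}
$$

Choose $f(x)=L-x$ where $\phi'(x)>\omega_c$, and $f(x)=0$ elsewhere. This is piecewise continuous because $\phi'$ is real-analytic on $[0,L]$. The integrand of (8) becomes $(L-x)(b-|\phi'-\omega_c|)$, which proves (2).

**Step 3: removing the assumptions.** For a measure as in Step 2, $H$ has finitely many zeros in $0\le\operatorname{Re}z\le L$. Zeros on the line $\operatorname{Re}z=L$ can thus be avoided by decreasing $L$ slightly, and (2) follows by continuity in $L$.

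Next let $\mu$ be arbitrary, with $H\ne0$ on $[0,L]$. Approximate $\mu$ weakly by finitely supported positive measures on the band that have atoms at both ends. The corresponding functions $H$ converge locally uniformly in the plane. Hence $\phi'=\operatorname{Im}(H'/H)$ converges uniformly on $[0,L]$, and (2) passes to the limit. By Fubini's theorem, (2) is equivalent to (1) in this case.

Finally, suppose $H$ has zeros on $[0,L]$. For small $\eta>0$ the function $H(t+i\eta)$ has none, and it corresponds to the positive measure $e^{-\eta\omega}d\mu$. So its phase satisfies (1). As $\eta\to0$, this phase converges to $\phi$ away from the zeros of $H$, because $\arg(t-x_0+i\eta)$ falls by $\pi$ across $x_0$ in the limit. Lower semicontinuity of the variation and Fatou's lemma now give (1). $\square$

### B. Proof of Theorem 2

**1.** Set $t_{j+1}=\infty$ if $t_j$ is the last turning point. We claim that

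$$
\phi(t')-\phi(t)\le\pi\qquad\text{whenever } t_j<t<t'<t_{j+1}.
$$

All jumps of $\phi$ are downward. So if $\phi(t')>\phi(t)$, then $\phi$ takes every intermediate value at some point of $(t,t')$ where $H\ne0$. A rise of more than $\pi$ would make $|H|\sin\phi$ take both signs between consecutive turning points, which proves the claim.

It follows that on a subinterval of $[t_j,t_{j+1}]$ of length $\ell$, the function $\phi-\omega_ct$ has variation at least $\omega_c\max(\ell-h,0)$.

Let $A=\bigcup_j[t_j,t_j+h]$, and let $a(x)$ be the length of $A\cap[0,x]$. Summing over $j$ gives

$$
\operatorname{Var}_{[0,x]}(\phi-\omega_ct)\ge\omega_c\,\big(x-a(x)\big).
$$

By Theorem 1,

$$
\int_0^La(x)\,dx\ge\Big(1-\frac b{\omega_c}\Big)\frac{L^2}2=\frac{\rho}{1+\rho}\,L^2 .
$$

Take $L=(1+\rho)T$. We bound $a(x)$ above by $x$ on $[0,\rho T]$, by $a(T)$ on $[\rho T,T]$, and by $a(T)+x-T$ on $[T,L]$. This yields

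$$
T\,a(T)+\rho^2T^2\ge\rho(1+\rho)T^2,
$$

so $a(T)\ge\rho T$. In particular there are infinitely many turning points. Taking $T=t_m$ gives $\rho t_m\le a(t_m)\le mh$, that is, $t_m\le m\Lambda$.

**2.** Put

$$
\alpha=m-\tfrac12,\qquad n=\lfloor\alpha/\rho-\alpha\rfloor,\qquad P=2\alpha+n,
$$

and define

$$
R(t)=\prod_{j=m}^{m+n-1}2\sin\frac{\pi(j-t)}P,\qquad G(t)=e^{i\pi t}R(t).
$$

*Spectrum.* Write $j=P/2+d$, where $d$ runs from $-(n-1)/2$ to $(n-1)/2$ in unit steps. Then

$$
R(t)=e^{-i\pi nt/P}\prod_d\big(1+e^{2\pi i(t-d)/P}\big).
$$

The $q$-binomial theorem gives

$$
G(t)=\sum_{k=0}^nB_k\,e^{2\pi i(\alpha+k)t/P},\qquad B_k=\prod_{l=1}^k\frac{\sin\big(\pi(n-l+1)/P\big)}{\sin(\pi l/P)} .
$$

Every $B_k$ is positive, because $n<P$.

*Zeros.* On $[0,m+n)$, the function $\operatorname{Im}G=R(t)\sin\pi t$ has simple zeros at $0,1,\dots,m-1$, double zeros at $m,\dots,m+n-1$, and no others.

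We remove the double zeros by passing to $G_\epsilon(t)=G(t+i\epsilon)$ with $\epsilon>0$, whose coefficients are still positive. Uniformly in real $t$,

$$
\operatorname{Im}G_\epsilon=\operatorname{Im}G+\epsilon\operatorname{Re}G'+O(\epsilon^2).
$$

Near a double zero $j$ we have

$$
\operatorname{Im}G(t)\sim\pi(-1)^jR'(j)(t-j)^2,\qquad \operatorname{Re}G'(j)=(-1)^jR'(j)\ne0 .
$$

These have the same sign. So for small $\epsilon$, the function $\operatorname{Im}G_\epsilon$ has no zero in a fixed neighborhood of $j$. The simple zeros stay simple and move by $O(\epsilon)$, and the zero at the origin stays fixed. No other zeros appear on a given compact subinterval of $[0,m+n)$.

*Scaling.* Let $\kappa=2\pi\alpha/(P\omega_0)$ and $H(t)=G_\epsilon(t/\kappa)$. The frequencies of $H$ run from $\omega_0$ to $\omega_0(\alpha+n)/\alpha\le\omega_1$. Thus $H$ belongs to an admissible $\Phi$.

Since $\rho(\alpha+n)>\alpha-\rho$, we have

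$$
\rho P>(1+\rho)\alpha-\rho>(1+\rho)(m-1).
$$

Also $\kappa P=2\pi\alpha/\omega_0=\alpha(\Lambda+h)=\alpha h(1+\rho)/\rho$. Therefore

$$
\kappa(m-1)<\alpha h,\qquad \kappa(m+n)=\kappa P-\kappa(m-1)>\alpha\Lambda .
$$

For small $\epsilon$, the critical points of $\Phi$ are thus as stated. This property persists under even perturbations of $\Phi$ that are small in $C^2[0,\alpha\Lambda]$. We may therefore replace the atoms of $\mu$ by narrow smooth bumps inside the band.

**3.** The lower bound follows from part 1. The upper bound follows from part 2 with $m=\lceil T/\Lambda+\tfrac12\rceil$. $\square$

### C. Proof of Theorem 3

Put $\delta=h/T$, so that $\delta\le\rho/4$. Let $\Phi$ have $M$ local maxima on $[-T,T]$, with basin fractions $p_i$ and shortfalls $d_i$ of mean $\bar d$. The index $0$ denotes the maximum at the origin.

The maxima of (3) are the $N$-tuples of these maxima. Basin fractions multiply and shortfalls add, so $\sigma=N\bar d$. Hence $q$ is a product distribution, and

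$$
C_e=-N\sum_i\tilde q_i\ln\tilde q_i,\qquad \tilde q_i=\frac{p_iv_i}{\sum_jp_jv_j},\qquad v_i=e^{-d_i/(N\bar d)}, \tag{9}
$$

with $v_i=1$ if $\bar d=0$. Letting $N\to\infty$ shows that $c(\Phi,T)=-\sum p_i\ln p_i$.

Each basin consists of at most two intervals on which $\Phi$ is monotone. Each such interval meets $A\cup(-A)$ in length at most $h$. By Theorem 2, this set has length at least $2\rho T$ in $[-T,T]$. Therefore

$$
\sum_i\min(p_i,\delta)\ge\rho . \tag{10}
$$

We also use the inequality

$$
-p\ln p\ge\min(p,\delta)\ln(1/\delta)\qquad\text{for }0\le p\le\tfrac12 . \tag{11}
$$

This is immediate for $p\le\delta$. On $[\delta,\frac12]$ it follows from concavity, since $\frac12\ln2=\frac14\ln4\ge\delta\ln(1/\delta)$.

**1.** The central basin has $p_0=t_1/T\le\frac14$. The other basins come in mirror pairs, so every $p_i\le\frac12$. The lower bound follows from (10) and (11).

For the upper bound, take $\Phi$ from part 2 of Theorem 2 with $m=\lceil T/\Lambda+\frac12\rceil$. Then

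$$
(m-\tfrac12)h<\rho T+h,\qquad m-1<\frac T\Lambda+\frac12\le\frac9{8\delta}.
$$

The turning points and their reflections cut $[-T,T]$ into two outer intervals and at most $2(m-1)$ inner ones. The inner intervals fill a fraction $\theta\le\min(1,\rho+\delta)$ of the window. This partition refines the partition into basins, so

$$
\begin{aligned}
c(\Phi,T)&\le\ln2+(1-\theta)\ln2+\theta\ln(2m-2)\\
&\le\rho\ln\frac1\delta+\delta\ln\frac1\delta+2\ln2+\ln\frac98\\
&<\rho\ln\frac1\delta+2 .
\end{aligned}
$$

**2.** We first bound $M$. The entire function $\Phi'(z)/(z\Phi''(0))$ is an average of the functions $\sin(\omega z)/(\omega z)$. It therefore equals $1$ at the origin and has modulus at most $e^{\omega_1|\operatorname{Im}z|}$. By Jensen's formula on $|z|=eT$, it has at most $2e\omega_1T/\pi\le4e/\delta$ zeros in $|z|\le T$. Adding the origin and the two endpoints, and noting that maxima and minima alternate, we get $M\le2e/\delta+2$. Thus $\delta M<6$.

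Let $a_i=\min(p_i,\delta)$ and $a_*=\sum_{i\ne0}a_i$. By (10),

$$
a_*\ge\rho-\delta\ge3\rho/4 .
$$

The denominator in (9) is at most one, so $\min(\tilde q_i,\delta)\ge a_iv_i$. By symmetry, $\tilde q_i\le\frac12$ for $i\ne0$. Hence (11) gives

$$
C_e\ge N\ln(1/\delta)\sum_{i\ne0}a_iv_i .
$$

If $\bar d=0$, the sum equals $a_*$ and we are done. Otherwise $\sum_ia_id_i\le\delta M\bar d$, and convexity of the exponential gives

$$
\sum_{i\ne0}a_iv_i\ge a_*\exp\Big(-\frac{\delta M}{a_*N}\Big)\ge(\rho-\delta)\,e^{-8/(\rho N)} .\qquad\square
$$

### D. Proof of Theorem 4

**1.** For $1\le j\le J$, Theorem 2 gives $t_{2j-1}\le(2j-1)\Lambda<T$. The numbers $\xi_j=\min(t_{2j},T)$ are therefore distinct, and $0,\pm\xi_1,\dots,\pm\xi_J$ are strict local maxima of $\Phi$ on $[-T,T]$. Any model whose lags all belong to this set is a strict local maximum of (4).

Set $\mathbf r=0$. Two families of source statics have this property:

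- Choose $j$ and a nonempty proper subset of the sources. Put $s_i=\xi_j$ on the subset and $s_i=0$ elsewhere. With the zero model, this gives $1+J(2^{N_s}-2)$ models.
- Choose $s_i\in\{0,\pm\xi_1,\dots,\pm\xi_J\}$ freely for $i\in I$, and put $s_i=0$ elsewhere. This gives $(2J+1)^{|I|}$ models.

The source graph is connected, so the lags determine $\mathbf s$ up to a common constant. Members of the first family have minimum entry zero. Members of the second vanish on the nonempty complement of $I$. Within each family, therefore, no two models have the same lags.

**2.** Choose $0<\lambda<1$ with $2\pi\lambda^2\ge\omega_0T$. For $0<r<1$, consider the following power of the Koebe function:

$$
G(t)=e^{i\lambda t}\,(1-re^{it})^{-2\lambda}.
$$

Its binomial series has positive coefficients at the frequencies $\lambda,\lambda+1,\dots$. Its phase is

$$
\lambda\int_0^t\frac{1-r^2}{|1-re^{ix}|^2}\,dx .
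$$

This is increasing in $t$, and its value at $t=2\pi\lambda$ tends to $\lambda\pi<\pi$ as $r\to1$. For $r$ close to one, $\operatorname{Im}G$ is thus positive on $(0,2\pi\lambda]$ and has positive derivative at $0$. The series converges in $C^1$, so a sufficiently long partial sum has the same two properties.

Rescale time so that the lowest frequency of this partial sum is $\omega_0$. For large enough $\omega_1/\omega_0$, we obtain an admissible $\Phi$ with $\Phi'<0$ on $(0,T]$. Moving any nonzero lag vector radially toward the origin then strictly increases (4). The origin is therefore the only local maximum. $\square$
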